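\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbar}{\bar d}

\begin{document}

\title{Mixing rates of returns and the Bernoulli property of volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study returns whose stationary volatility is independent of the Gaussian noise. We ask how fast the returns must mix before one may conclude that the volatility is a function of an i.i.d.\ sequence of shocks.

The answer is a series test. The conclusion holds if the strong mixing coefficients of the returns satisfy $\sum_n 1/\log(1/\alpha_n)<\infty$. For every rate that makes this series diverge, we construct a two-valued volatility that is no such function, although its returns are absolutely regular at that rate. Thus an exponential rate does not suffice, and neither does $1/n!$.
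\end{abstract}

\section{Introduction}

Let $X_t$ be the log-return of an asset over period $t$, and suppose that
\begin{equation}\label{model}
X_t=\sigma_tZ_t,\qquad t\in\ZZ,
\end{equation}
where $Z$ is an i.i.d.\ standard normal sequence and the volatility $\sigma$ is positive and strictly stationary. Van Es, Spreij and van Zanten (2005) study deconvolution estimators of the finite dimensional densities of $\sigma$ in two classes of models. In the first class $\sigma_t$ is a function of the past noise, and they assume that $X$ is strongly mixing. In the second class $\sigma$ and $Z$ are independent processes. There they assume that $\sigma$ is strongly mixing, and note that $X$ inherits this property.

Since only $X$ is observed, it is natural to ask for a converse. In the second class the law of $X$ determines that of $\sigma$. What does a mixing rate of the returns tell us about the volatility?

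No positive rate forces $\sigma$ to be strongly mixing, see Remark~\ref{rem:andrews}. But there is a more basic property, shared by the whole first class and by the usual parametric models of the second: the volatility is a time invariant function of \emph{some} i.i.d.\ sequence. Such processes are called Bernoulli. We show that a bound $a_n$ on the mixing coefficients of the returns forces the volatility to be Bernoulli if and only if
\[
\sum_{n=1}^\infty\frac1{\log(1/a_n)}<\infty .
\]
So the rate $\exp(-n(\log n)^c)$ suffices exactly when $c>1$.

Processes with a trivial tail that are not Bernoulli were constructed by Ornstein (1973) and Kalikow (1982). In the other direction, absolutely regular processes are Bernoulli (Friedman and Ornstein (1970)), and so are exponentially mixing volume preserving diffeomorphisms (Dolgopyat, Kanigowski and Rodriguez Hertz (2024)). These results concern the mixing process itself, whereas ours concerns a signal hidden in it. Furstenberg, Peres and Weiss (1995) study when a stationary signal can be recovered exactly from noisy observations. We know of no earlier treatment of our question, and of no earlier example in which Bernoulli returns have a non-Bernoulli volatility.

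Sufficiency follows from the unbiasedness identity behind the deconvolution estimator, used in growing dimension, and from a dyadic summation like that of de Bruijn and Erd\H{o}s (1952) for nearly subadditive sequences. Most of our work goes into necessity. There we borrow coset coding for wire-tap channels from Wyner (1975) and Ozarow and Wyner (1984), and we obtain stationarity from the finitely dependent colourings of Holroyd and Liggett (2016).

\section{Primer on Bernoulli processes}\label{primer}

All processes are indexed by $\ZZ$, and stationary means strictly stationary. A process is \emph{Bernoulli} if it has the law of $f\big((\omega_{t+s})_{s\in\ZZ}\big)$, $t\in\ZZ$, with $\omega$ i.i.d.\ and $f$ measurable.

For two laws on words of length $n$ over a finite alphabet, $\dbar_n$ is the smallest expected fraction of positions at which two coupled words differ. Write $\nu|_n$ for the law of $n$ consecutive coordinates under a stationary law $\nu$. Then
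\[
\dbar(\nu,\nu')=\lim_n\dbar_n(\nu|_n,\nu'|_n)=\sup_n\dbar_n(\nu|_n,\nu'|_n)
\]
is the minimum of $P(y_0\neq y_0')$ over jointly stationary pairs $y,y'$ with laws $\nu,\nu'$, see Shields (1996), Section I.9. We use three known facts.

\begin{enumerate}
\item[(B1)] An ergodic finite-valued process with law $\nu$ is Bernoulli if
\[
\lim_{n\to\infty}\lim_{m\to\infty}\dbar_{mn}\big(\nu|_{mn},(\nu|_n)^{\otimes m}\big)=0 .
\]
The inner limit exists by superadditivity. See Shields (1979), or Shields (1996), Section IV.1.
\item[(B2)] A $\dbar$-limit of Bernoulli processes on a fixed finite alphabet is Bernoulli, see Ornstein (1974).
\item[(B3)] Let $q_1,q_2,\dots$ be finite-valued functions on $\mathbb R$ whose $\sigma$-algebras increase to the Borel $\sigma$-algebra. If $V$ is stationary and every process $(q_l(V_t))_t$ is Bernoulli, then so is $V$, see Ornstein (1970, 1974).
\end{enumerate}

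We say that a process has \emph{range} $r$ if its restrictions to $(-\infty,t]$ and $[t+r,\infty)$ are independent for every $t$. Random sets are identified with their indicators. Holroyd and Liggett (2016) constructed a stationary process of finite range with four values in which neighbouring values always differ. In Lemma~\ref{markers} we deduce that there is an integer $C_0$ with the following property.

\begin{enumerate}
\item[(M)] For every power of two $g$ there is a stationary random set $P_g\subset\ZZ$ of range $C_0g$ whose successive points are at distances between $g$ and $2g$.
\end{enumerate}

Let $A\subset\ZZ$ be a stationary random set, unbounded in both directions. To \emph{place} an independent stationary sequence on $A$ is to write its terms in order at the points of $A$. Given $A$, the law of the result does not depend on where the enumeration starts, so the result is jointly stationary with $A$. The following is immediate.

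\begin{enumerate}
\item[(P)] Suppose that the sequence has range $r$ and that $A$ has at least $r$ points in $(s,t)$. Given $A$, the parts placed in $(-\infty,s]$ and in $[t,\infty)$ are independent, and the law of each depends only on the part of $A$ in the same half-line.
\end{enumerate}

\section{Construction of the volatility process}\label{construction}

Let $\FF=\{0,1\}$ be the field with two elements. The volatility will be the output of infinitely many random affine maps over $\FF$, called layers. Most layers impose parity relations. These create dependence only across gaps of the order of one block length $g$, but each of them extends over more than $L$ blocks. They lower the entropy by a fraction of order $1/L$, and they show in the returns with a probability that is exponentially small in $Lg$. A mixing rate $a_n$ therefore allows $L$ to be of order $\log(1/a_g)/g$. Summing $1/L$ over dyadic $g$ gives our series. The other layers add a little noise, which keeps the relations hidden as the entropy falls.

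Layer $i\ge1$ has a block size $g_i\geq2$, which is a power of two, with $g_{i+1}\ge2g_i$. It also has an integer $e_i\ge0$ and fixed subspaces $F_{i,n}\subset\FF^n$ for $g_i\le n\le2g_i$. Each layer $i\geq2$ has in addition an integer $L_i\geq2$.

Put $A_0=\ZZ$. Given $A_{i-1}$, place an independent copy of $P_{g_i}$ on it. This gives a set $M_i\subset A_{i-1}$ of \emph{markers}. The integers from one marker up to, but not including, the next form a \emph{cell}. The points of $A_{i-1}$ in a cell form a \emph{block}, which has between $g_i$ and $2g_i$ points. We obtain $A_i$ by deleting the last $e_i$ points of every block. The layer turns an input $u_i\in\FF^{A_i}$ into the output
\begin{equation}\label{layer}
u_{i-1}=T_iu_i+\xi_i\in\FF^{A_{i-1}},
\end{equation}
where $T_i$ is linear. There are two types of layer.

In a \emph{noise layer}, $e_i=0$ and $T_i$ is the identity. On a block of $n$ points $\xi_i$ is uniformly distributed on $F_{i,n}$, independently for different blocks. We regard these words as drawn in advance, one for each site and each $n$. A block uses the word drawn at its marker.

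In a \emph{check layer}, $\xi_i=0$, $e_i=\lfloor g_i/(4L_i)\rfloor$ and
\[
\dim F_{i,n}=n-(L_i+1)e_i\ge g_i/2 .
\]
Drop the index $i$ for a moment. Fix linear bijections
\[
Q_n:(\FF^{e})^{L+1}\times\FF^{n-(L+1)e}\to\FF^n
\]
that map $\{0\}\times\FF^{n-(L+1)e}$ onto $F_n$. Number the blocks consecutively. If block $m$ has $n$ points, its input consists of $n-e$ bits, which we write as $(v_m^1,\dots,v_m^L,w_m)$ with $v_m^l\in\FF^e$. Put $v_m^0=v_m^{L+1}=0$ and
\[
s_m^l=v_m^l+v_{m+1}^{l+1},\qquad 0\le l\le L .
\]
The output on block $m$ is $Q_n(s_m^0,\dots,s_m^L,w_m)$.

Through $Q_n^{-1}$, every element of $\FF^{A_{i-1}}$ has coordinates $s_m^l,w_m$. The image of $T_i$ consists exactly of the elements that satisfy
\begin{equation}\label{relation}
s_m^0+s_{m+1}^1+\dots+s_{m+L}^L=0\qquad\text{for all }m .
\end{equation}
Indeed, for an output this sum telescopes. Conversely, if (\ref{relation}) holds, then $v_m^l=\sum_{l'<l}s_{m-l+l'}^{l'}$ defines a preimage. This formula and (\ref{relation}) also show that if an output vanishes outside a run of consecutive blocks, then so does its preimage. Note that every coordinate $s_m^l$ occurs in exactly one relation.

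The layers are grouped in \emph{stages}. Stage $0$ consists of layer $1$ alone. This is a noise layer, and $F_{1,n}$ is the space of words with an even number of ones. Each stage $k\ge1$ consists of finitely many check layers followed by one noise layer. The parameters are chosen in Lemma~\ref{parameters}.

For a stationary law $\nu$ on $\FF^\ZZ$, let $\Phi_i\nu$ be the law of the output of layer $i$ when $A_{i-1}$ is replaced by $\ZZ$ and the input is a placed sequence with law $\nu$. This law is again stationary. The \emph{system of depth $J$ with input $\nu$} is obtained by placing such a sequence on $A_J$ and applying (\ref{layer}) for $i=J,\dots,1$. Given the markers and noise of layers $1,\dots,i$, its $u_i$ is a sequence with law $\Phi_{i+1}\cdots\Phi_J\nu$ placed on $A_i$.

For \emph{fair input}, meaning i.i.d.\ uniform bits, we denote this law by $\mu_i^J$. By Lemma~\ref{uniform} it has a weak limit $\mu_i$ as $J\to\infty$. Given two levels $0<\lambda_0<\lambda_1$, our volatility process is
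\begin{equation}\label{sigma}
\sigma_t=\lambda_{y_t},\qquad\text{where $y$ has law }\mu_0 .
\end{equation}

\section{Asymptotics}

Let $\mathcal F_s^t$ be generated by $X_s,\dots,X_t$. The strong mixing and absolute regularity coefficients of $X$ are
\begin{align*}
\alpha_n&=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_n^\infty\},\\
\beta_n&=\big\|\mathcal L\big((X_t)_{t\le0},(X_t)_{t\ge n}\big)-\mathcal L\big((X_t)_{t\le0}\big)\otimes\mathcal L\big((X_t)_{t\ge n}\big)\big\| .
\end{align*}
Here $\|\cdot\|$ is the total variation distance, defined as a supremum over events. Both sequences are nonincreasing, and $\alpha_n\le\min(\beta_n,1/4)$, see Doukhan (1994). For a nonincreasing sequence $(a_n)$ in $[0,1)$ we consider the following condition.

\bigskip
\noindent{\bf Condition S.} The series $\sum_{n\ge1}1/\log(1/a_n)$ converges, where a term with $a_n=0$ is read as zero.
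\bigskip

The two theorems below are proved in Section~\ref{proofs}. The first needs no assumption on moments or densities.

\begin{thm}\label{positive}
Let $\sigma$ in (\ref{model}) be a positive stationary process that is independent of $Z$. If the strong mixing coefficients of $X$ satisfy Condition S, then $\sigma$ is Bernoulli.
\end{thm}

\begin{thm}\label{negative}
Let $(a_n)$ be a nonincreasing sequence in $(0,1)$ that violates Condition S, and let $0<\lambda_0<\lambda_1$. There is a stationary process $\sigma$ with values in $\{\lambda_0,\lambda_1\}$, independent of $Z$, which is not Bernoulli and whose returns satisfy
\[
\alpha_n\le\beta_n\le a_n\qquad\text{for all }n\ge1 .
\]
\end{thm}

\begin{rem}
If $a_n\to0$, the returns in Theorem~\ref{negative} are Bernoulli, by the theorem of Friedman and Ornstein (1970) and (B3). So the returns can be generated from i.i.d.\ shocks while their volatility cannot. In particular, no model in which the volatility is a function of the past noise has this volatility law.
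\end{rem}

\begin{rem}
The example can be given smooth densities, as is customary in deconvolution. Replace $\sigma_t$ by $\sigma_te^{W_t}$, where $W$ is an independent i.i.d.\ sequence with a smooth density supported on an interval shorter than $\log(\lambda_1/\lambda_0)$. The coefficients $\beta_n$ do not increase. The old volatility is a function of the new one, which is therefore not Bernoulli.
\end{rem}

\begin{rem}
Normality plays a small role. Theorem~\ref{positive} uses only that the characteristic function of $\log Z_t^2$ has no zeros. Theorem~\ref{negative} uses only that the two conditional laws of an observation are not mutually singular. It applies, for instance, to a binary signal whose bits are flipped independently with any fixed small probability.
\end{rem}

\begin{rem}\label{rem:andrews}
The conclusion of Theorem~\ref{positive} cannot be replaced by strong mixing of $\sigma$. In the spirit of Andrews (1984), let $\log\sigma_t^2=\sum_{j\ge0}c_j\omega_{t-j}$, with fair bits $\omega_t$ and $0<c_{j+1}\le c_j/3$. Then $\sigma_t$ determines its whole past. Omitting the terms with $t-j\le0$ changes $\log\sigma_t^2$ by at most $3c_t/2$. Doing so for all $t\ge n$ makes those returns independent of $(X_t)_{t\le0}$, at a cost of $O(c_n)$ in total variation. Hence $\beta_n=O(c_n)$, and $c_n$ may decrease as fast as we like.
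\end{rem}

\section{Proofs}\label{proofs}

The lemmas of this section concern the construction of Section~\ref{construction}. We fix $(a_n)$, $\lambda_0$ and $\lambda_1$ as in Theorem~\ref{negative}. Entropy $H$ and mutual information $I$ are measured in bits.

\begin{lem}\label{markers}
Statement {\rm(M)} holds.
\end{lem}

\begin{proof}
Take the colouring of Holroyd and Liggett. For each of the four colours in turn, select the sites of that colour that have no neighbour selected so far. This gives a stationary set $S$, of some finite range $\kappa$, with gaps $2$ or $3$. Put $C_0=2\kappa+6$ and $P_1=\ZZ$.

Given $P_g$, place $S$ on it. The resulting set has gaps between $2g$ and $6g$, and by (P) it has range $C_0g$. Add the midpoint, rounded down, of every gap longer than $4g$. The gaps now lie between $2g$ and $4g$. Whether a site is added is determined within distance $3g$, so the new set $P_{2g}$ has range $C_0g+6g\le2C_0g$.
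\end{proof}

Let $p\in(0,1)$ be the total variation distance between $N(0,\lambda_0^2)$ and $N(0,\lambda_1^2)$. Write $b=g_1$ and put
\[
\gamma_k=64^k(C_0+10),\qquad \Gamma_k=e^{110\gamma_k},\qquad \eps=2^{-15}b^{-9},\qquad f_k=\frac{\eps}{2^k\Gamma_k}.
\]
We fix $b$ so large that
\begin{equation}\label{start}
p^b\le f_1/(20\gamma_1).
\end{equation}
For a layer $i$ in stage $k$ put $r_i=\gamma_kg_i$ and $\eta_i=e_i/g_i\le1/4$. Then $r_{i+1}\ge2r_i$. For the noise layer of stage $k\ge1$, all spaces $F_{i,n}$ will have dimension $d_i=\lceil f_kg_i\rceil$. For a check layer put $d_i=0$. Finally, let
\begin{align*}
U_i&=(L_i-1)g_i,\qquad \delta_i=\frac{d_i+\log_2(3g_i+1)}{g_i}\qquad(i\ge2),\\
z_i&=3r_i+\sum_{2\le l<i}(L_l+1)r_l\qquad(i\ge1).
\end{align*}

Let $R\subset\ZZ$ contain each site with probability $p$, independently of all other sites and of everything else. It will be the set of times at which the volatility is revealed. We define random sets $D_i$ recursively, starting from $D_0=R$.

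Let $B$ be a block of layer $i$, and let $m$ be the last layer of the preceding stage, with $m=0$ if $i=1$. Extending words on $B$ by zero, put
\[
K_B=\{\kappa\in\FF^B:\ T_{m+1}\cdots T_{i-1}\kappa\text{ vanishes on }D_m\cap A_m\}.
\]
An empty product of maps is the identity. We call $B$ \emph{good} if $K_B+F_{i,|B|}=\FF^B$, and we let $D_i$ be the union of the cells of the other blocks. For a check layer $i$, let $\mathcal B_i$ be the event that $D_i$ contains $U_i$ consecutive integers $t$ with $|t|\le z_i+(L_i+1)r_i$.

\begin{lem}\label{local}
Suppose that layers $1,\dots,i$ have been chosen and that the sum of the $\eta_l$ within each stage is at most $2$.
\begin{enumerate}
\item[(i)] Any $r_i-1$ consecutive integers contain at least $(C_0+8)g_i$ points of $A_{i-1}$. Hence cells of layer $i$ have length less than $r_i$. Whether $t\in A_i$ is determined by $A_{i-1}$ and $M_i$ on $[t-r_i,t+r_i]$. The output $u_{i-1}(t)$ is determined by these sets, the input and the noise words on the same interval.
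\item[(ii)] If $B$ is the block of layer $i$ whose cell contains $t$, then
\[
\operatorname{codim}K_B\le|D_m\cap[t-2r_i,t+2r_i]|.
\]
\item[(iii)] The set $D_i$ is stationary and has range $12r_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Of $n$ consecutive points of $A_{l-1}$, layer $l$ deletes at most $e_l(n/g_l+1)$. If layer $i$ is in stage $k$, then $\prod_{l<i}(1-\eta_l)\ge e^{-4k}\ge64^{-k}$ and $\sum_{l<i}e_l\le g_i/2$. So $n$ consecutive integers contain at least $64^{-k}n-g_i/2$ points of $A_{i-1}$. This gives the first assertion. The rest of (i) follows because a layer looks only at the block of $t$ and the next one.

Since $\sum_{l<i}r_l\le r_i$, all words $T_{m+1}\cdots T_{i-1}\kappa$ with $\kappa\in\FF^B$ are supported in $[t-2r_i,t+2r_i]$. This gives (ii).

Let $\mathcal E_i=(R,M_1,A_1,\dots,M_i,A_i)$. It has range $4r_i$. Indeed, if $\mathcal E_{i-1}$ has range $2r_i$, then so has $(\mathcal E_{i-1},M_i)$ by (P) and (i), and adjoining $A_i$ adds at most $2r_i$. Moreover, whether $t\in D_i$ is determined by $\mathcal E_i$ within distance $4r_i$ of $t$. To see this by induction, note that $K_B$ involves the maps $T_l$ within distance $3r_i$ and the set $D_m$ within distance $2r_i$, and that $4r_m\le2r_i$ if $m\geq1$. This proves (iii).
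\end{proof}

The next lemma is the only place where we use that Condition S fails.

\begin{lem}\label{parameters}
The layers can be chosen so that the following hold for every $k\ge1$, the sums being taken over the layers of stage $k$.
\begin{enumerate}
\item[(a)] $1\le\sum\eta_i\le2$ and $\sum\delta_i\le2f_k$.
\item[(b)] $L_i\ge4k\gamma_k$ and $U_{i+1}\ge U_i+2r_i$ for all layers $i$ of stage $k$.
\item[(c)] $P(\mathcal B_i)\le2^{-i}a_{8r_i}/3$ for all check layers $i$ of stage $k$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that the stages before $k$ have been chosen, that $m$ is their last layer, and that
\begin{equation}\label{density}
P(0\in D_m)\le f_k/(20\gamma_k).
\end{equation}
For $k=1$ this follows from (\ref{start}), because a block of layer $1$ is good unless it is contained in $R$.

We first choose the subspaces for a layer $i$ of stage $k$, given its other parameters and the earlier layers. The number $S=|D_m\cap[-2r_i,2r_i]|$ has mean at most $f_kg_i/4$. The set $D_m$ has finite range, so its indicators are independent along each residue class modulo that range. Hoeffding's inequality, applied to these classes, shows that $P(S>f_kg_i/2)$ is exponentially small in $g_i$. The constants depend only on the earlier stages.

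Choose each $F_{i,n}$ uniformly at random among the subspaces of the prescribed dimension. For both types of layer this dimension is at least $f_kg_i$. So $F_{i,n}$ lies in a given hyperplane with probability at most $2^{-f_kg_i}$. A subspace $K$ with $\operatorname{codim}K\le f_kg_i/2$ lies in at most $2^{f_kg_i/2}$ hyperplanes. Hence $K+F_{i,n}\neq\FF^n$ has probability at most $2^{-f_kg_i/2}$.

The spaces $K_B$ of layer $i$ do not depend on the $F_{i,n}$. By Lemma~\ref{local}(ii) and averaging, we can therefore fix the $F_{i,n}$ so that
\begin{equation}\label{bad}
P(0\in D_i)\le e^{-c_kg_i},
\end{equation}
provided that $g_i$ is large enough. Both $c_k>0$ and the required size of $g_i$ depend only on the earlier stages.

Let $\psi(n)=\log(1/a_n)$. For the check layers of stage $k$ take block sizes $G,2G,4G,\dots$, with $G$ a large power of two. For all layers of the stage put
\[
L_i=4k\gamma_k+\Big\lceil\frac{24\gamma_k\,\psi(8r_i)}{c_kg_i}\Big\rceil .
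\]
Since $\psi$ is nondecreasing, $N/\psi(N)\ge\sum_{N\le n<2N}1/\psi(n)$. As Condition S fails, the sum of $g_i/\psi(8r_i)$ along the doubling sequence diverges. Hence so do the sums of $1/L_i$ and of $\eta_i\ge1/(4L_i)-1/g_i$.

We stop as soon as $\sum\eta_i\ge1$. We then add the noise layer, with a block size so large that (\ref{bad}) gives (\ref{density}) for the next stage. Now (a) holds if $G$ is large.

Within the stage, monotonicity of $\psi$ and $g_{i+1}\geq2g_i$ give
\[
U_{i+1}-U_i\ge(4k\gamma_k-2)g_i\ge2r_i .
\]
The corresponding inequality between the preceding stage and this one holds if $G$ is large. This proves (b).

For (c), note that $z_i+(L_i+1)r_i\le3i\gamma_kU_i$. Any $U_i$ consecutive integers contain at least $U_i/(12r_i)$ sites at mutual distances at least $12r_i$. By Lemma~\ref{local}(iii) and (\ref{bad}),
\[
P(\mathcal B_i)\le7i\gamma_kU_i\,e^{-c_kU_i/(12\gamma_k)}
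\le7i\gamma_kU_i\,e^{-c_kU_i/(24\gamma_k)}\,a_{8r_i}.
\]
Since $2^i\le g_i\le U_i$ and $U_i\geq G$, this gives (c) if $G$ is large.
\end{proof}

From now on the layers are fixed as in Lemma~\ref{parameters}. By (b), for a layer $i$ in stage $k\ge1$,
\begin{equation}\label{ratio}
\frac{r_i}{U_i}\le\frac{2\gamma_k}{L_i}\le\frac1{2k}.
\end{equation}

\begin{lem}\label{uniform}
\begin{enumerate}
\item[(i)] For $1\le i\le J$, any $U_{i+1}$ consecutive coordinates are uniformly distributed under $\mu_i^J$.
\item[(ii)] The weak limits $\mu_i=\lim_J\mu_i^J$ exist and satisfy $\mu_{i-1}=\Phi_i\mu_i$. For $j\geq\max(i,2)$, the laws $\mu_i$ and $\mu_i^j$ agree on $U_j$ consecutive coordinates.
\item[(iii)] For $j\geq1$, the entropy rate $h_j$ of $\mu_j$ satisfies $h_j\le\sum_{i>j}\delta_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Given the markers and the noise, $n$ consecutive outputs of layer $i$ are an affine function of at most $(1-\eta_i/2)n+6g_i$ consecutive inputs. If $i\ge2$ and $n\le U_i$, this function is onto. For a noise layer that is clear. For a check layer the outputs meet at most $L_i$ blocks. Every relation (\ref{relation}) then has a term outside those blocks, so any pattern on them extends to a solution of all the relations. Since $U_i+6g_i\le U_{i+1}$, (i) follows by downward induction on $i$.

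Next, $U_j$ consecutive coordinates of $\mu_i^J$ involve at most
\[
U_j+6\sum_{l\le j}g_l\le U_j+2r_j\le U_{j+1}
\]
coordinates of $\mu_j^J$. By (i) their law is the same for all $J\ge j$. Since $U_j\to\infty$, this gives (ii).

To describe $n$ consecutive outputs of layer $i\ge2$, it suffices to give the inputs just mentioned, the position of the first output within its block, and the lengths and noise words of at most $n/g_i+2$ blocks. Letting $n\to\infty$ gives
\[
h_{i-1}\le(1-\eta_i/2)h_i+\delta_i .
\]
Since $h_i\le1$ and $\sum_i\eta_i=\infty$, iteration proves (iii).
\end{proof}

\begin{lem}\label{mixing}
Consider the system of depth $J$ with fair input. Put $O_t=u_0(t)$ for $t\in R$ and $O_t=*$ otherwise. The absolute regularity coefficients of $O$ satisfy $\beta_n(O)\le a_n$ for all $n\ge1$. Moreover, $\mu_0^J$ has range $8r_J$.
\end{lem}

\begin{proof}
Put $r_0=0$, and let $j\le J$ be the largest index with $8r_j\le n$. We modify the system as follows. For each $i$ with $j<i\le J$, we overwrite the output of layer $i$ on $[-3r_i,3r_i]$ by new fair bits before passing it on. Let $\tilde u_i$ and $\tilde O$ denote the modified processes. We show that the modification separates past and future, and that it is rarely visible in $O$.

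\emph{Separation.} Regard the input bits and the new bits as drawn in advance at all sites. The \emph{right data} consist of these bits, the noise words and $R$ at sites $t\ge1$, together with the sets $M_i\cap[2r_i,\infty)$. The \emph{left data} are defined likewise, using sites $t\le0$ and the sets $M_i\cap(-\infty,-2r_i]$.

By Lemma~\ref{local}(i) and induction, $A_i\cap[3r_i,\infty)$ is determined by the right data of layers $1,\dots,i$, and similarly on the left. Since $3r_{i-1}\le2r_i$, property (P) shows, one layer at a time, that the left and right data are independent.

The output of layer $i$ at a site $t\ge3r_i$ is determined by the right data and its input in $[t-r_i,t+r_i]$. By downward induction, for $i\ge j$ the bits of $\tilde u_i$ at sites $t\ge1$ are thus functions of the right data. Passing through the remaining $j$ layers, we find that $\tilde u_0(t)$ is a function of the right data for $t\ge\max(1,4r_j)$. In the same way it is a function of the left data for $t\le-4r_j$. These two half-lines are at distance at most $n$, and the restrictions of $\tilde O$ to them are independent. For $j=J$ nothing is modified, which proves the last assertion of the lemma.

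\emph{Invisibility.} Condition on $R$ and on all markers. The restriction $u_0|_R$ is a continuous linear image of the input and the noise words. It is therefore uniformly distributed on a compact group $\mathcal G\subset\FF^R$. Call a finitely supported word $\kappa\in\FF^{A_i}$ \emph{invisible} if $(T_1\cdots T_i\kappa)|_R\in\mathcal G$. Invisible words form a linear space, and $\kappa$ is invisible if and only if $T_i\kappa$ is. All finitely supported words on $A_J$ are invisible. So are the words of $F_{i,|B|}$ on a block $B$ of a noise layer $i\le J$.

The words in the spaces $K_B$ are invisible as well. It suffices to show that, for $m=0$ or $m\le J$ a noise layer, every finitely supported word on $A_m$ that vanishes on $D_m$ is invisible. For $m=0$ this is trivial. For a noise layer, such a word is a finite sum of words on good blocks $B$. Each of these lies in $K_B+F_{m,|B|}$, so the claim follows by induction on the stage.

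Suppose now that none of the events $\mathcal B_i$ with $j<i\le J$ occurs. We claim that, for $j<i\le J+1$, every word $\Delta$ on $A_{i-1}$ supported in $[-z_i,z_i]$ is invisible. This is true for $i=J+1$. It passes from $i+1$ to $i$ trivially if $i$ is a noise layer.

Let $i$ be a check layer, and consider a relation (\ref{relation}) that $\Delta$ violates. Its $L_i+1$ blocks lie in $|t|\le z_i+(L_i+1)r_i$. Since $\mathcal B_i$ does not occur, one of them, say $B$, is good. This means that the words of $K_B$ have all possible $s$-coordinates. So we can add an invisible word on $B$ that corrects this relation and affects no other.

After all violated relations have been corrected in this way, we have a word $T_i\Delta'$ with $\Delta'$ supported in $[-z_{i+1},z_{i+1}]$. By the induction hypothesis $\Delta'$ is invisible. Hence so is $\Delta$, and the claim is proved.

Overwriting bits by fair bits has the same effect in law as adding independent fair bits to them. Since $3r_i\le z_i$, the claim shows that $\tilde u_0|_R$ has the law of $u_0|_R$ plus an independent element of $\mathcal G$. So the two have the same conditional law. By Lemma~\ref{parameters}(c), summing over check layers,
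\[
\|\mathcal L(O)-\mathcal L(\tilde O)\|\le\sum_{j<i\le J}P(\mathcal B_i)\le a_n/3,
\]
because $8r_i>n$ for these $i$. We apply this bound to the joint law on the two half-lines and to its two marginals, and obtain $\beta_n(O)\le a_n$.
\end{proof}

\begin{lem}\label{information}
Let $j\ge2$. Take a system $(u_i)$ of depth $j$ with fair input and a system $(u_i')$ of depth $j$ with input $\mu_j$. Under every jointly stationary coupling of these systems, and for every $n\le2b$,
\[
I\big(u_1|_{[0,n)};\,u_1'|_{[0,n)}\big)\le26\,\eps n .
\]
\end{lem}

\begin{proof}
Let $Y_i[s,t)$ be the word obtained by listing the bits of $u_i$ on $A_i\cap[s,t)$, without recording their positions. Define $Y_i'$ in the same way for the second system, and put
\[
I_i(N)=I\big(Y_i[0,N);Y_i'[0,N)\big).
\]
We need two inequalities.

The first compares window lengths. Let $i\geq1$, and suppose that $KN\le U_{i+1}$ or that $i=j$. Then
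\begin{equation}\label{split}
\frac{I_i(N)}N\le\frac{I_i(KN)}{KN}+\frac{3\log_2(N+1)}N .
\end{equation}
To prove it, split $[0,KN)$ into $K$ intervals of length $N$, with words $W_l$ and $W_l'$ in the two systems. Write $\mathbf W$ and $\mathbf W'$ for the lists of these words. Since $H(\mathbf W|\mathbf W')\le\sum_lH(W_l|W_l')$, stationarity gives
\[
KI_i(N)\le I(\mathbf W;\mathbf W')+\sum_lH(W_l)-H(\mathbf W).
\]
Given their lengths, the $W_l$ are independent and uniform, by Lemma~\ref{uniform}(i) or, for $i=j$, by the choice of input. Hence $\sum_lH(W_l)-H(\mathbf W)\le K\log_2(N+1)$. The list $\mathbf W$ is determined by $Y_i[0,KN)$ and $K$ lengths, and the same holds for $\mathbf W'$. So $I(\mathbf W;\mathbf W')\le I_i(KN)+2K\log_2(N+1)$, which proves (\ref{split}). For $i=1$ all lengths are deterministic, since $A_1=\ZZ$, and the last term of (\ref{split}) can be omitted.

The second inequality compares layers. For $2\le i\le j$ and $N\ge r_i$,
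\begin{equation}\label{descend}
I_{i-1}(N)\le I_i(N+2r_i)+10N\delta_i .
\end{equation}
Indeed, by Lemma~\ref{local}(i) the word $Y_{i-1}[0,N)$ is determined by $Y_i[-r_i,N+r_i)$ and the following data:
\begin{itemize}
\item the length of $Y_{i-1}[0,N)$, the position of its first bit within its block, and the place in the input word where that block begins;
\item the lengths and noise words of the blocks that meet $[0,N)$, of which there are at most $2N/g_i$.
\end{itemize}
These data have entropy at most $3\log_2(3N+1)+2N\delta_i\le5N\delta_i$. The same holds in the second system, and (\ref{descend}) follows by data processing and stationarity.

Now put $N_1=n$ and, for $2\le i\le j$,
\[
K_i=\lfloor U_i/N_{i-1}\rfloor,\qquad N_i=K_iN_{i-1}+2r_i .
\]
We have $N_1\le U_2$ and $N_i\le U_i+2r_i\le U_{i+1}$. Hence $K_i\ge1$ and $K_iN_{i-1}\ge U_i/2\ge r_i$. Write $\iota_i=I_i(N_i)/N_i$ and $\delta_1=0$. By (\ref{split}) and (\ref{descend}),
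\begin{equation}\label{recursion}
\iota_{i-1}\le\Big(1+\frac{4r_i}{U_i}\Big)\iota_i+10\delta_i+3\delta_{i-1}.
\end{equation}

At the top we may let $K\to\infty$ in (\ref{split}). The word $Y_j'[0,KN)$ is determined by its length and by $KN$ consecutive coordinates of a sequence with law $\mu_j$. So Lemma~\ref{uniform}(iii) gives
\begin{equation}\label{top}
\iota_j\le h_j+3\delta_j\le3\delta_j+\sum_{i>j}\delta_i .
\end{equation}

For a check layer $1/L_i\le4\eta_i+4/g_i$. So by Lemma~\ref{parameters}(a) the sum of $1/L_i$ over a stage is at most $13$. For $i$ in stage $k$, (\ref{ratio}) then yields
\[
\prod_{l=2}^i\Big(1+\frac{4r_l}{U_l}\Big)\le\exp\Big(104\sum_{k'\le k}\gamma_{k'}\Big)\le\Gamma_k .
\]
Iterating (\ref{recursion}) and using (\ref{top}), we obtain
\[
\iota_1\le13\sum_{k\ge1}\Gamma_k\sum_{i\text{ in stage }k}\delta_i\le26\sum_{k\ge1}\Gamma_kf_k=26\,\eps .\qedhere
\]
\end{proof}

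\begin{proof}[\bf Proof of Theorem~\ref{positive}]
Put $V_t=\log\sigma_t^2$ and let
\[
\varphi(s)=\E e^{is\log Z_t^2}=\pi^{-1/2}\,2^{is}\,\Gamma(\tfrac12+is),
\]
which has no real zeros. Fix $M>0$ and a Fej\'er kernel $w(\theta)=\sum_{|l|\le m}c_le^{il\theta}$. Densities on the circle are taken with respect to normalized Lebesgue measure. Let $W$ be an independent i.i.d.\ sequence with density $w$, and let $\Theta_t\in[-\pi,\pi)$ be $V_t/M+W_t$ modulo $2\pi$. The corresponding deconvolution kernel is the real function
\[
v(\theta)=\sum_{|l|\le m}\frac{c_l}{\varphi(-l/M)}\,e^{il\theta}.
\]
As in Van Es, Spreij and van Zanten (2005), the conditional expectation of $v(\theta-M^{-1}\log X_t^2)$ given $\sigma$ is $w(\theta-V_t/M)$. The returns are independent given $\sigma$. So for finite $S\subset\ZZ$ the density of $(\Theta_t)_{t\in S}$ equals
\[
\E\prod_{t\in S}v(\theta_t-M^{-1}\log X_t^2).
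\]
Suppose that $S_1$ lies to the left of $S_2$, at distance at least $d$. The covariance inequality for bounded variables (Doukhan (1994)) bounds the difference between the joint density and the product of the marginal densities by $4\alpha_d\|v\|_\infty^{|S_1|+|S_2|}$. Hence
\begin{equation}\label{tv}
\big\|\mathcal L(\Theta_{S_1},\Theta_{S_2})-\mathcal L(\Theta_{S_1})\otimes\mathcal L(\Theta_{S_2})\big\|\le2\alpha_d\|v\|_\infty^{|S_1|+|S_2|}.
\end{equation}

Let $q$ take finitely many values, and let $\nu$ be the law of the process $q(M\Theta_t)$. By (\ref{tv}) it is ergodic. Put $\psi(d)=\log(1/\alpha_d)$ and $C=1+2\log\|v\|_\infty\geq1$. Let $D(n)$ be the number of $d\ge1$ with $\psi(d)<Cn$, so that $\alpha_{D(n)+1}\le e^{-Cn}$. Apply (\ref{tv}) to $S_1=[1,n]$ and $S_2=[n+D(n)+1,2n]$, and count the omitted coordinates as errors. This gives
\[
\dbar_{2n}\big(\nu|_{2n},\nu|_n\otimes\nu|_n\big)\le2e^{-n}+\frac{D(n)}{2n}.
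\]
By the triangle inequality and product couplings, for every $K$,
\begin{align*}
\dbar_{2^Kn}\big(\nu|_{2^Kn},(\nu|_n)^{\otimes2^K}\big)
&\le\sum_{l\ge0}\Big(2e^{-2^ln}+\frac{D(2^ln)}{2^{l+1}n}\Big)\\
&\le4e^{-n}+\sum_{d\ge1}\min\Big(\frac1n,\frac C{\psi(d)}\Big).
\end{align*}
By Condition S and dominated convergence, the right side tends to zero as $n\to\infty$. So $\nu$ is Bernoulli by (B1).

Now let $q$ be a step function with finitely many jumps, none at an atom of $V_0$. By choosing first $M$ and then $m$ large, we can make $P(q(M\Theta_0)\ne q(V_0))$ arbitrarily small. So the process $q(V_t)$ is Bernoulli by (B2). A refining sequence of such step functions generates the Borel $\sigma$-algebra, and (B3) completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{negative}]
Let $\sigma$ be given by (\ref{sigma}). There are probability measures $\rho_*,\rho_0,\rho_1$ such that
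\[
N(0,\lambda_x^2)=(1-p)\rho_*+p\rho_x,\qquad x=0,1 .
\]
So we can generate the returns by forming $O$ from $y$ and $R$ as in Lemma~\ref{mixing}, and then drawing the $X_t$ independently from $\rho_{O_t}$. Hence $\beta_n\le\beta_n(O)$. The latter coefficient is a supremum over finite windows. On each finite window $\mu_0$ agrees with $\mu_0^J$ for large $J$. Lemma~\ref{mixing} therefore gives $\beta_n\le a_n$.

Suppose, for a contradiction, that $\mu_0$ is Bernoulli. We first show that
\begin{equation}\label{close}
\dbar(\mu_0^j,\mu_0)\to0\qquad\text{as }j\to\infty .
\end{equation}
Let $\delta>0$. Approximating the coding function by a function of finitely many coordinates gives a stationary law $\nu$ of finite range with $\dbar(\mu_0,\nu)<\delta$. Cut $\ZZ$ into intervals of length $U_j$, separated by gaps of length $8r_j$. For large $j$ the words on these intervals are independent under both $\nu$ and $\mu_0^j$. On each interval $\mu_0^j$ agrees with $\mu_0$, by Lemma~\ref{uniform}(ii). Coupling interval by interval gives $\dbar(\mu_0^j,\nu)\le\delta+8r_j/U_j$. By (\ref{ratio}) this proves (\ref{close}).

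Consider the two systems of Lemma~\ref{information}. Their outputs $u_0$ and $u_0'$ have laws $\mu_0^j$ and $\mu_0$. Take a stationary coupling of the outputs that attains the $\dbar$-distance. Extend it to the full systems by drawing each system from its conditional law given its own output, independently of the other. The resulting coupling is stationary.

Since $P(0\in M_1)\ge1/(2b)$, there is an $n\in[b,2b]$ such that $[0,n)$ is a block of layer $1$ with probability at least $\tau=1/(4b^2)$. Let $\chi(u)=(-1)^{u(0)+\dots+u(n-1)}$. Given the markers, $\chi(\xi_1')$ has expectation $0$ or $1$, and it equals $1$ when $[0,n)$ is a block. Hence
\[
\E\chi(u_1')\chi(u_0')=\E\chi(\xi_1')\ge\tau .
\]
So $G(u_0')=\E[\chi(u_1')\,|\,u_0']$ satisfies $\E G(u_0')^2\ge\tau^2$. The function $G$ does not depend on $j$, because $u_1'$ always has law $\mu_1$.

Given $\delta>0$, choose $G_0$ with $|G_0|\le1$, depending on finitely many coordinates, such that $\E|G(u_0')-G_0(u_0')|<\delta$. For large $j$ we have
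\begin{align*}
\E\chi(u_1)\chi(u_1')&=\E\chi(u_1)G(u_0')\ \ge\ \E\chi(u_1)G_0(u_0)-2\delta\\
&=\E\chi(u_1')G_0(u_0')-2\delta\ \ge\ \tau^2-3\delta .
\end{align*}
Here we used, in order, the conditional independence of the two systems, (\ref{close}), and the fact that $(u_0,u_1)$ and $(u_0',u_1')$ have the same law on a fixed window when $j$ is large.

The signs $\chi(u_1)$ and $\chi(u_1')$ are uniformly distributed. By Pinsker's inequality, their mutual information is at least half their squared correlation. Therefore
\[
\liminf_{j\to\infty}I\big(u_1|_{[0,n)};\,u_1'|_{[0,n)}\big)\ge\tfrac12\tau^4=2^{-9}b^{-8}.
\]
But Lemma~\ref{information} bounds this information by $52\,\eps b<2^{-9}b^{-8}$. This contradiction shows that $\sigma$ is not Bernoulli.
\end{proof}

\section*{References}

\begin{verse}

Andrews, D.W.K.\ (1984), Non-strong mixing autoregressive processes, {\em J.\ Appl.\ Probab.} {\bf 21}, 930--934.

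De Bruijn, N.G.\ and Erd\H{o}s, P.\ (1952), Some linear and some quadratic recursion formulas II, {\em Indag.\ Math.} {\bf 14}, 152--163.

Dolgopyat, D., Kanigowski, A.\ and Rodriguez Hertz, F.\ (2024), Exponential mixing implies Bernoulli, {\em Ann.\ of Math.} {\bf 199}, 1225--1292.

Doukhan, P.\ (1994), {\em Mixing: Properties and Examples}, Springer, New York.

Van Es, B., Spreij, P.\ and van Zanten, H.\ (2005), Nonparametric volatility density estimation for discrete time models, {\em J.\ Nonparametr.\ Stat.} {\bf 17}, 237--251.

Friedman, N.A.\ and Ornstein, D.S.\ (1970), On isomorphism of weak Bernoulli transformations, {\em Adv.\ Math.} {\bf 5}, 365--394.

Furstenberg, H., Peres, Y.\ and Weiss, B.\ (1995), Perfect filtering and double disjointness, {\em Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} {\bf 31}, 453--465.

Holroyd, A.E.\ and Liggett, T.M.\ (2016), Finitely dependent coloring, {\em Forum Math.\ Pi} {\bf 4}, e9.

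Kalikow, S.A.\ (1982), $T,T^{-1}$ transformation is not loosely Bernoulli, {\em Ann.\ of Math.} {\bf 115}, 393--409.

Ornstein, D.S.\ (1970), Two Bernoulli shifts with infinite entropy are isomorphic, {\em Adv.\ Math.} {\bf 5}, 339--348.

Ornstein, D.S.\ (1973), An example of a Kolmogorov automorphism that is not a Bernoulli shift, {\em Adv.\ Math.} {\bf 10}, 49--62.

Ornstein, D.S.\ (1974), {\em Ergodic Theory, Randomness, and Dynamical Systems}, Yale University Press, New Haven.

Ozarow, L.H.\ and Wyner, A.D.\ (1984), Wire-tap channel II, {\em AT\&T Bell Labs.\ Tech.\ J.} {\bf 63}, 2135--2157.

Shields, P.C.\ (1979), Almost block independence, {\em Z.\ Wahrsch.\ Verw.\ Gebiete} {\bf 49}, 119--123.

Shields, P.C.\ (1996), {\em The Ergodic Theory of Discrete Sample Paths}, American Mathematical Society, Providence.

Wyner, A.D.\ (1975), The wire-tap channel, {\em Bell System Tech.\ J.} {\bf 54}, 1355--1387.

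\end{verse}

\end{document}
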